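# When One Labeled Inbox Is Enough: A Sharp Threshold for Learning User-Centric Features in a Latent-Trait Model

Claude

*Autonomous unpublished manuscript*

## Abstract

A reply predictor trained on one email user can work for another whose contacts are all different, if its features describe the roles that contacts play in an inbox. Such user-centric features are usually designed by hand. Can the best ones be learned from a single user?

We answer this question in a model where every user has $N$ contacts with independent hidden traits, and every message names a fixed number $k$ of contacts. Messages arrive at Poisson rates, capped at a level that would give each contact $D$ messages. Rates and labels are otherwise arbitrary functions of the traits.

The answer changes at $D=(e/k)\ln N$. Any constant factor below this value, one labeled inbox suffices. On a new, unlabeled user, the learned predictor makes in expectation at most $N^{1-c}$ more mistakes than an oracle that knows the model but must tolerate $N^{1-c}$ edits to the inbox. Any constant factor above it, and up to $D=N^{1/7}$, every learner falls behind that oracle on a constant fraction of the messages in some model. With polynomially many source users $U$, the threshold is $(e/k)\ln(UN)$. The results are statistical, and our learner is not computationally efficient.

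## 1. Transfer from a Single User

A teacher who meets a new class knows none of the pupils, yet she soon sees who leads and who needs help. One earlier class may be all the experience she has. It is enough because the roles recur, even though the people do not.

Dredze et al. (2006) observed the same effect in email. They replaced features that name a sender with *user-centric* features, such as whether the sender is a frequent contact. A classifier trained on one user then worked almost equally well for a second user, with no labels from him. Their generalization bound treats the representation as given, and they proposed learning such features automatically as a future goal.

This goal poses an unusual statistical problem. A user-centric feature is a function of a whole inbox, and a single user supplies only one inbox. We determine when that is enough, in a model that places no smoothness, rank or parametric restriction on how contacts behave.

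The deciding quantity is the number of messages per contact, and *sparse* inboxes are the easy case. In a sparse inbox, even an oracle learns little about each contact. The distinctions it can use are then few enough to be learned from one user. The constant in the threshold comes from the capacity of the Poisson channel.

Earlier theory covers different settings.

- Baxter (1995) learns a representation from many tasks. Blanchard et al. (2011) learn, also from many tasks, predictors that read an unlabeled target sample.
- Ben-David and Schuller (2003) relate tasks by transformations of the instance space, and Huang et al. (2023) study prediction under an unknown renaming of a known source. Our users have independently drawn contacts, so there is no renaming to recover.
- Wang et al. (2014) and Coregliano and Malliaris (2024) learn classes of bounded complexity from examples that share objects with observed features.
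- The closest results concern learning from one network. Xiang and Neville (2011) treat parametric models under weak dependence. London et al. (2016) bound the generalization error of stable predictors from a class of controlled complexity.

Our benchmark includes every predictor that tolerates a vanishing fraction of edits, with no bound on its complexity. We know of no earlier uniform guarantee against this benchmark.

Section 2 describes the model, and Section 3 states the results. Section 4 shows how to simulate new users from one inbox. Section 5 turns the simulator into a predictor. Section 6 proves that the threshold is sharp, and Section 7 concludes.

## 2. Problem Setup

Suppose that Nora has labeled her mail and Tariq has not. They know different people, but each has a supervisor, some students and some casual acquaintances. We model this by drawing their contacts independently from one population.

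Fix $k\ge2$. A user has contacts $[N]=\{1,\dots,N\}$. A message is an element of $\mathcal X$, the set of ordered $k$-tuples of distinct contacts. Its positions might record the sender and the other recipients. Given $D\ge1$, put

$$n=ND/k,\qquad \tau=n/|\mathcal X|.$$

A *population* consists of a probability space $(\Omega,\mu)$ and two measurable functions $w,f:\Omega^k\to[0,1]$. It generates a user in three steps.

1. Each contact $v$ receives a hidden trait $u_v\sim\mu$, independently.
2. Each tuple $x$ occurs a Poisson number of times, independently, with mean $\tau w(u_x)$. Here $u_x=(u_{x_1},\dots,u_{x_k})$.
3. Each occurrence of $x$ is independently labeled $1$ (needs a reply) with probability $f(u_x)$, and $0$ otherwise.

Thus a contact expects at most $D$ messages, and a user at most $n$. The resulting multiset $G$ of pairs $(x,y)$ is a *labeled inbox*. We write $\bar G$ for the same inbox without labels.

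A *predictor* $h$ maps an unlabeled inbox $F$ and a tuple $x$ to a probability $h(F,x)$ of predicting $1$. Its expected number of mistakes on $G$ is

$$\mathrm{err}(h,G)=\sum_{(x,y)\in G}|h(\bar G,x)-y|.$$

It is *user-centric* if $h(\pi F,\pi x)=h(F,x)$ for every permutation $\pi$ of the contacts. Every classifier built on features that ignore the contacts' names has this property. Conversely, such an $h$ is itself a user-centric feature.

A *learner* receives $U$ independent labeled inboxes and returns a predictor $\hat h$. It may be randomized. It knows the numerical parameters, but nothing about the population. The case of Nora and Tariq is $U=1$.

## 3. Theoretical Analysis

Tariq need not follow Nora's population exactly, so we let his inbox be altered. An *edit* inserts or deletes one message. We write $|G-G'|$ for the least number of edits that turn $G$ into $G'$.

**Definition 1** *The risk of $h$ under $s$ edits, and the oracle risk, are*

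$$R_s(h)=\mathrm E\max_{G':\,|G'-G|\le s}\mathrm{err}(h,G'),\qquad R_s^*=\inf_hR_s(h),$$

*where $G$ is a new user from the population. The infimum is over all predictors.*

In particular, $R_0$ is the ordinary expected number of mistakes. Edits also express the differences between users considered by Dredze et al. Suppose Tariq's rates are within a factor $\lambda$ of $w$, and his reply rule is $f'$. Then his inbox can be coupled with $G$ using at most $(\lambda-1+2\mathrm E|f-f'|)\,n$ edits on average.

Define

$$D^*=\frac ek\ln(UN).$$

**Theorem 1** *Fix $k\ge2$, $a\ge0$ and $\gamma\in(0,1)$. There are $c,C>0$ such that the following holds for all large $N$. Let $1\le U\le N^a$, $1\le D\le(1-\gamma)D^*$ and $0\le s\le n$. There is a learner that returns a user-centric predictor $\hat h$ such that, for every population, with probability at least $1-e^{-\sqrt N}$,*

$$R_s(\hat h)\le R^*_{s+N^{1-c}}+N^{1-c}+C\sqrt{s\,n\ln N}.$$

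*If $D\le(1-\gamma)D^*/2$, the last term can be omitted.*

The first term is the risk of an oracle that knows the population and faces slightly more edits. Section 6.3 shows that some such allowance is necessary.

The second term is the cost of learning. It is a polynomially small fraction of the inbox whenever the mean of $w$ is bounded below.

The third term vanishes for $s=0$, and is $o(n)$ for $s=o(n/\ln N)$. Below half the threshold it disappears, so the theorem then covers targets that differ from the population in a constant fraction of their messages.

**Theorem 2** *Fix $k\ge2$ and $\gamma\in(0,1)$. There are $g,\eta>0$ such that the following holds for all large $N$. Let $U\ge1$ and $(1+\gamma)D^*\le D\le N^{1/7}$. For every learner there is a population with*

$$R^*_{\eta n}\le gn\qquad\text{and}\qquad \mathrm E\,R_0(\hat h)\ge4gn.$$

Here the learner loses even though it faces no edits and the oracle faces a constant fraction of them. So the constant $e/k$ in Theorem 1 is exact.

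Against local features, no allowance is needed. A *chain* is a sequence of messages in which neighbors share a contact. Say that $h$ has *depth* $\ell$ if $h(F,x)$ depends only on $x$ and on the messages of $F$ reached from $x$ by chains of at most $\ell$ steps. The frequency of the sender has depth one. Further examples are message-passing networks on the inbox, of any width.

**Corollary 1** *In Theorem 1 take $s=0$, and suppose $(kD+1)^\ell\le N^{c/4}$. With the same probability,*

$$R_0(\hat h)\le\inf_{h\text{ of depth }\ell}R_0(h)+O(N^{1-c/4}).$$

## 4. Simulating New Users

Our learner first builds a generator of new users. We state this step for messages of several types, since labels will be encoded as types.

A *typed model* has types $j=1,\dots,q$, with caps $D_j\ge0$ and measurable rates $w_j:\Omega^k\to[0,1]$. Its *total cap* is $D=\sum_jD_j$, and $n$ and $\tau$ are defined from $D$ as before. Given the traits, tuple $x$ occurs with type $j$ a Poisson number of times, with mean $\tau(D_j/D)w_j(u_x)$.

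For two laws on typed inboxes, let $\mathcal W(\mathcal A,\mathcal B)$ be the infimum of $\mathrm E|G-G'|$ over all couplings of $G\sim\mathcal A$ and $G'\sim\mathcal B$.

**Theorem 3** *Fix $k\ge2$, $q\ge1$, $a\ge0$ and $\gamma\in(0,1)$. There is $c_0>0$ such that the following holds for all large $N$. Let $1\le U\le N^a$, and let the caps be known, with $1\le D\le(1-\gamma)D^*$. There is an estimator that, given $U$ independent inboxes from any typed model with law $\mathcal L$, returns a law $\hat{\mathcal L}$ with*

$$\mathcal W(\hat{\mathcal L},\mathcal L)\le N^{1-c_0}$$

*with probability at least $1-e^{-\sqrt N}$.*

### 4.1. Related Work on Network Estimation

For $k=2$ and $q=1$, our model is a directed Poisson version of the inhomogeneous random graph of Bollobás et al. (2007). Bollobás and Riordan (2011) compare such models in edit distance.

Most statistical work aims to estimate $w$. Klopp et al. (2017) give rates for block models and smooth functions. Borgs et al. (2021) prove consistency for a fixed $w$ when the degrees diverge. Abbe et al. (2023) recover a low-rank part of $w$ at constant degree, under a spectral condition. In general, $w$ cannot be estimated at constant degree (Mossel et al., 2015). Theorem 3 estimates the law of the network instead, and holds uniformly over $w$. Ornstein and Weiss (1990) proved a result in this spirit for Bernoulli processes observed along one path.

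The proof uses two classical ideas. The first is soft covering (Wyner, 1975; Han & Verdú, 1993), by which a small random codebook reproduces the output law of a channel. We apply it to the peak-limited Poisson channel, whose capacity is $1/e$ times the peak rate (Kabanov, 1978; Davis, 1980). The second is minimum-distance estimation (Yatracos, 1985).

### 4.2. The Simulator

We view the messages at one contact as the output of a channel whose input is that contact's trait. The first lemma says that about $e^{D/e}$ traits can stand in for all of $\Omega$.

**Lemma 1** *Let $\nu$ be a measure of mass $D$ on a finite set. For $z\in\Omega$, let $P_z$ be the law of a Poisson process with intensity $w_z\nu$, where $0\le w_z\le1$. Let $z_1,\dots,z_M$ be independent draws from $\mu$. For $\alpha\in(0,1]$ and $b=(1+\alpha)^{-1/\alpha}$,*

$$\mathrm E\,\mathrm{TV}\Big(\frac1M\sum_iP_{z_i},\ \int P_z\,d\mu(z)\Big)\le\Big(\frac{e^{bD}}M\Big)^{\alpha/(1+\alpha)}.$$

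*Proof.* Put $p=1+\alpha$. Let $Q$ be the Poisson law with intensity $b\nu$, and let $L_z=dP_z/dQ$. The Poisson generating function gives

$$\int L_z^p\,dQ=\exp\int\big(b^{-\alpha}w_z^p-pw_z+\alpha b\big)\,d\nu\le e^{\alpha bD},$$

because $b^{-\alpha}=p$ and $w_z^p\le w_z$. At each outcome, symmetrization and the inequality $p\le2$ give

$$\mathrm E\Big|\sum_i(L_{z_i}-\mathrm EL_{z_i})\Big|\le2\,\mathrm E\Big(\sum_iL_{z_i}^2\Big)^{1/2}\le2\,\mathrm E\Big(\sum_iL_{z_i}^p\Big)^{1/p}.$$

Integrate against $Q$, divide by $2M$ and apply Jensen's inequality. The result is at most $M^{-1}(Me^{\alpha bD})^{1/p}$, as claimed. ∎

Since $b\to1/e$ as $\alpha\to0$, we can fix $\alpha$ with $be(1-\gamma)\le1-3\gamma/4$. Set

$$M=\big\lceil(UN)^{(1-\gamma/2)/k}\big\rceil,\qquad B=\big\lceil N^{\gamma/(4k)}\big\rceil.$$

Then $e^{bD}/M\le N^{-\gamma/(4k)}$. So the bound in Lemma 1 is at most a fixed negative power of $N$, which we call $\beta$.

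Lemma 1 needs a channel that is independent of the codebook. But the channel at one contact depends on the traits of the others. To remove this dependence, we divide the contacts into $B$ fixed groups, as equal in size as possible, and give each group its own codebook.

A *block model* assigns each contact an independent uniform class in $[M]$. The rate of each type on a tuple is read from a table indexed by the groups and classes of its $k$ contacts. The entries lie in $\{0,1/N,\dots,1\}$. The family $\mathcal F$ of these laws satisfies

$$\ln|\mathcal F|\le q(BM)^k\ln(N+1)\le q4^kUN^{1-\gamma/4}\ln(N+1).\tag{1}$$

**Lemma 2** *Under the hypotheses of Theorem 3, there is $c_1>0$ such that every typed model satisfies $\min_{\mathcal A\in\mathcal F}\mathcal W(\mathcal L,\mathcal A)\le N^{1-c_1}$.*

*Proof.* First set the rates to zero on tuples with two contacts in the same group. These form at most a $k^2/B$ fraction of $\mathcal X$, so this costs at most $k^2n/B$ edits on average.

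Next draw, for each group, an independent codebook of $M$ traits from $\mu$. Given the codebooks, let $\mathcal L_v$ be the following law. Contacts $1,\dots,v$ choose their traits uniformly from their groups' codebooks. The remaining contacts choose theirs from $\mu$.

To couple $\mathcal L_{v-1}$ and $\mathcal L_v$, use the same traits for all contacts except $v$, and the same messages on all tuples not containing $v$. Given those traits, the messages containing $v$ follow the two mixtures in Lemma 1. Couple these mixtures maximally.

The channel $z\mapsto P_z$ depends only on traits outside the group of $v$. These traits are independent of that group's codebook. So Lemma 1 applies, and the coupling fails with probability at most $\beta$, averaged over the codebooks.

On either side, the number of messages containing $v$ is stochastically dominated by $\mathrm{Poisson}(D)$. By Cauchy–Schwarz, the expected number of edits is at most $2(D+1)\sqrt\beta$. Summing over $v$, we find codebooks for which

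$$\mathcal W(\mathcal L_0,\mathcal L_N)\le2N(D+1)\sqrt\beta.$$

Finally, round the rates of $\mathcal L_N$ to multiples of $1/N$. This costs at most $n/N$ edits on average and gives a member of $\mathcal F$. Since $D=O(\ln N)$, the three costs sum to at most $N^{1-c_1}$. ∎

We will use a second description of a typed model. Draw a $\mathrm{Poisson}(n)$ number of independent *slots*. Each has a uniform tuple $x$, a type $j$ chosen with probability $D_j/D$, and a uniform mark in $[0,1]$. A slot becomes a message when its mark is below $w_j(u_x)$.

**Lemma 3** *Let $\psi$ change by at most $1$ under any edit, and let $G_1,\dots,G_U$ be independent with law $\mathcal L$. For $4\sqrt n\le t\le n$,*

$$\Pr\Big[\Big|\frac1U\sum_i\psi(G_i)-\mathrm E_{\mathcal L}\psi\Big|>t\Big]\le6\exp\Big(-\frac{Ut^2}{64ND^2}\Big).$$

*Proof.* We use McDiarmid's (1989) inequality. It says that a function of $J$ independent variables, each of which can change it by at most $\Delta$, deviates from its mean by more than $y$ with probability at most $2\exp(-2y^2/(J\Delta^2))$.

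Put $S=\sum_i\psi(G_i)$ and $y=Ut/4$. Let $u$ denote all $UN$ traits. Pool the slots of all users, so that there are $K\sim\mathrm{Poisson}(Un)$ independent slots, each assigned to a uniform user. We bound three deviations.

First, changing one trait changes $\mathrm E[S\mid u]$ by at most $D$. Hence $|\mathrm E[S\mid u]-\mathrm ES|\le y$ except with probability $2\exp(-2y^2/(UND^2))$.

Second, the Poisson tail bound gives $|K-Un|\le y$ except with probability $2\exp(-y^2/(4Un))$. Adding a slot changes $S$ by at most $1$, so on this event

$$|\mathrm E[S\mid u,K]-\mathrm E[S\mid u]|\le|K-Un|+\sqrt{Un}\le2y.$$

Third, replacing a slot changes $S$ by at most $2$. Given $u$ and $K\le2Un$, we therefore have $|S-\mathrm E[S\mid u,K]|\le y$ except with probability $2\exp(-y^2/(4Un))$.

The deviations sum to $4y=Ut$. Since $n\le ND^2$, the claim follows. ∎

*Proof of Theorem 3.* By Kantorovich–Rubinstein duality (Villani, 2009), $\mathcal W(\mathcal A,\mathcal B)$ is the supremum of $\mathrm E_{\mathcal A}\psi-\mathrm E_{\mathcal B}\psi$ over functions $\psi$ that change by at most $1$ per edit. For each pair in $\mathcal F$, fix a function that comes within $1$ of this supremum. Let $\Psi$ be the set of these functions, and write

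$$\|\mathcal A-\mathcal B\|_\Psi=\max_{\psi\in\Psi}|\mathrm E_{\mathcal A}\psi-\mathrm E_{\mathcal B}\psi|.$$

Let $\mathcal E$ be the empirical law of the $U$ inboxes. It is a point mass when $U=1$. The estimator returns a law $\hat{\mathcal L}\in\mathcal F$ that minimizes $\|\hat{\mathcal L}-\mathcal E\|_\Psi$.

Take $t=N^{1-\gamma/10}$. The exponent in Lemma 3 is then $UN^{1-\gamma/5}/(64D^2)$, which dominates (1). A union bound over $\Psi$ gives $\|\mathcal E-\mathcal L\|_\Psi\le t$ with probability at least $1-e^{-\sqrt N}$.

Let $\mathcal A$ be the law from Lemma 2. By minimality, $\|\hat{\mathcal L}-\mathcal A\|_\Psi\le2(N^{1-c_1}+t)$. Both laws lie in $\mathcal F$, so

$$\mathcal W(\hat{\mathcal L},\mathcal L)\le\|\hat{\mathcal L}-\mathcal A\|_\Psi+1+\mathcal W(\mathcal A,\mathcal L)\le3N^{1-c_1}+2t+1.\qquad∎$$

## 5. Feature Design

The learner now chooses the predictor that is best for its simulated users. One more idea is needed to reach the exact threshold. Labels reveal additional information about traits, so a fully labeled inbox is more demanding to simulate. The learner therefore discards some of its labels.

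### 5.1. Proof of Theorem 1

Keep each label independently with probability $\delta$, and otherwise replace it with "?". This gives a typed model $\mathcal L$:

| Type | Cap | Rate |
|---|---|---|
| ? | $(1-\delta)D$ | $w$ |
| 0 | $\delta D$ | $w(1-f)$ |
| 1 | $\delta D$ | $wf$ |

Take $\delta=1$ if $D\le(1-\gamma)D^*/2$, and $\delta=\gamma$ otherwise. In both cases the total cap $(1+\delta)D$ is at most $(1-\gamma^2)D^*$. Theorem 3, with $\gamma^2$ in place of $\gamma$, gives a block model with $\mathcal W(\hat{\mathcal L},\mathcal L)\le N^{1-c_0}$, with the required probability. Assume this event. We continue to write $n=ND/k$.

For a typed inbox $H$, let $\bar H$ contain all its messages without their types. Define

$$\widetilde{\mathrm{err}}(h,H)=\frac1\delta\sum_{(x,y)\in H,\ y\ne?}|h(\bar H,x)-y|,$$

$$\tilde R_s^{\mathcal A}(h)=\mathrm E_{H\sim\mathcal A}\max_{|H'-H|\le s}\widetilde{\mathrm{err}}(h,H').$$

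**Discarding labels changes the risk little.** We claim that for every $h$ and every $s\le3n$,

$$|\tilde R_s^{\mathcal L}(h)-R_s(h)|=O\big(\sqrt{(s+1)\,n\ln N}\big).\tag{2}$$

When $\delta=1$, the left side is zero. In general, fix the labeled inbox $G$, and let $H$ be obtained from it by discarding labels. Let $\mathcal N$ be the set of unlabeled inboxes within $s$ edits of $\bar G$. Then $|\mathcal N|\le(2N^k+1)^s$. For $F\in\mathcal N$, put

$$Z(F)=\sum_{(x,y)\in G}|h(F,x)-y|.$$

Let $\tilde Z(F)$ be $1/\delta$ times the same sum over the retained labels.

The inboxes within $s$ edits of $G$ have exactly $\mathcal N$ as their unlabeled versions, and the same holds for $H$. So the maximum defining $R_s$ is within $s$ of $\max_FZ(F)$. The maximum defining $\tilde R^{\mathcal L}_s$ is within $s/\delta$ of $\max_F\tilde Z(F)$.

Given $G$, the difference $\tilde Z(F)-Z(F)$ is a sum of $|G|$ independent centered terms. Each lies in an interval of length at most $1/\delta$. Hoeffding's lemma and the maximal inequality for sub-Gaussian variables give

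$$\mathrm E\Big[\max_F|\tilde Z(F)-Z(F)|\ \Big|\ G\Big]\le\frac1\delta\sqrt{\tfrac12|G|\ln(2|\mathcal N|)}.$$

Since $\mathrm E|G|\le n$ and $s\le\sqrt{3sn}$, this proves (2).

**Risk passes between the two laws.** Put $r=N^{1-c_0/2}$. By Markov's inequality, we can couple $\mathcal L$ and $\hat{\mathcal L}$ so that the inboxes are within $r$ edits, except with probability $2N^{-c_0/2}$. When they are this close, every inbox within $s$ edits of one is within $s+r$ edits of the other.

Otherwise the loss is at most $(|H|+s)/\delta$. For $s\le2n$, this has second moment $O(n^2)$ under either law. By Cauchy–Schwarz, for every $h$ and every $s\le2n$,

$$\tilde R_s^{\mathcal L}(h)\le\tilde R_{s+r}^{\hat{\mathcal L}}(h)+O(nN^{-c_0/4}).\tag{3}$$

The same inequality holds with the two laws exchanged.

**The predictor.** Choose $h_0$ to minimize $\tilde R^{\hat{\mathcal L}}_{s+r}$ to within $1$. For any $h$, two applications of (3) give

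$$\tilde R_s^{\mathcal L}(h_0)\le\tilde R_{s+2r}^{\mathcal L}(h)+O(nN^{-c_0/4}).$$

Apply (2) to both sides and take the infimum over $h$. Since $n=O(N\ln N)$,

$$R_s(h_0)\le R^*_{s+2r}+O\big(N^{1-c_0/4}\ln N\big)+O\big(\sqrt{s\,n\ln N}\big).$$

The last term is absent when $\delta=1$. This is the required bound, with $c=c_0/5$.

Finally, let $\hat h(F,x)$ be the average of $h_0(\pi F,\pi x)$ over all permutations $\pi$. This predictor is user-centric. The risk $R_s$ is convex in $h$, and the law of $G$ is invariant under permutations. Hence $R_s(\hat h)\le R_s(h_0)$. ∎

### 5.2. Proof of Corollary 1

Let $h$ have depth $\ell$. Any $s$ edits involve a set $S$ of at most $ks$ contacts. If they change the prediction on a surviving message $x$, then $x$ ends a chain of at most $\ell$ messages of $G$ whose first message meets $S$.

Let $X_v$ count the messages reached in this way from contact $v$. Breadth-first exploration dominates $X_v$ by generations $1,\dots,\ell$ of a branching process with $\mathrm{Poisson}(kD)$ offspring. Generation $j$ has second moment at most $(kD+1)^{2j}$. Therefore $\mathrm EX_v^2\le4(kD+1)^{2\ell}$.

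Since $\sum_{v\in S}X_v\le(ks\sum_vX_v^2)^{1/2}$, we obtain

$$R_s(h)\le R_0(h)+s+2\sqrt{ksN}\,(kD+1)^\ell.$$

Use this with $s=N^{1-c}$ to bound the oracle risk in Theorem 1. ∎

## 6. The Limits of Transfer

We now prove Theorem 2. Most contacts in our population belong to a few classes that are easy to recover. A small minority belong to one of nearly $e^{D/e}$ classes, which their messages with the majority identify. Labels within the minority follow a table that is too large to learn.

### 6.1. A Hard Population

We need a matrix that is far from all its rearrangements.

**Lemma 4** *For all large $m$ there is $A\in\{0,1\}^{m\times m}$ with the following property. For all maps $\phi,\phi':[m]\to[m]$,*

$$\#\{(p,p'):A(p,p')\ne A(\phi(p),\phi'(p'))\}\ge\frac m8\,\#\{p:\phi(p)\ne p\}.$$

*Proof.* Choose $A$ uniformly. Suppose that $\phi$ and $\phi'$ move $i$ and $i'$ points, with $i+i'\ge1$. Their product moves $t\ge m\max(i,i')$ entries.

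Join each moved entry to its image. The cycles of this graph are disjoint and have length at least two. So the graph contains a forest with at least $t/2$ edges.

Along the edges of a forest, the disagreements of $A$ are independent fair bits. By Hoeffding's inequality, fewer than $t/8$ occur with probability at most $e^{-t/16}\le e^{-m(i+i')/32}$. There are at most $m^{2(i+i')}$ such pairs of maps. A union bound completes the proof. ∎

Put $d=D/e$. Choose $\theta\in(0,0.01]$ so that, for all large $d$,

$$\Pr\big[\mathrm{Bin}(\lfloor(1+\theta)d\rfloor,1/e)\ge(1-4\theta)d\big]\le e^{-(1-\gamma/8)d}.\tag{4}$$

This is possible because a union bound over the successful trials gives $\exp(-(1-4\theta)d+O(\theta\ln(1/\theta))d)$.

Let $0<\rho\le\theta/(3k)$ be a small constant, to be fixed later, and set

$$\eta=\rho^{k+1},\qquad m=\lceil D^3\rceil,\qquad M=\lceil e^{(1-\gamma/4)d}\rceil.$$

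In Sections 6.1 and 6.2, constants in $O(\cdot)$ depend only on $k$ and $\theta$. The terms $o(\cdot)$ refer to $N\to\infty$, which forces $D\to\infty$.

With probability $1-\rho$, a contact is *coarse* and has a uniform class in $[m]$. Otherwise it is *fine* and has a uniform class in $[M]$.

A tuple with exactly one fine contact has a *cell* in $[k]\times[m]^{k-1}$. The cell lists the position of the fine contact and the classes of the others. For each fine class $z$, choose a set $C_z$ of cells by including each cell independently with probability $1/e$. Given a table $T:[M]^k\to\{0,1\}$, define the population as follows.

| Tuple | Rate $w$ | Label |
|---|---|---|
| All coarse, with first two classes $p,p'$ | $(1+A(p,p'))/2$ | 0 |
| Exactly one fine contact, of class $z$ | 1 if its cell is in $C_z$, else 0 | 0 |
| All fine, with classes $z_1,\dots,z_k$ | 1 | $T(z_1,\dots,z_k)$ |
| Any other | 0 | 0 |

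Messages of the second kind are the *signature messages* of their fine contact. Call a coarse contact *typical* if it lies in at least $0.48D$ messages. Call a fine contact of class $z$ *typical* if:

- it has between $(1-\theta)d$ and $(1+\theta)d$ signature messages;
- it has at most $\theta d$ other messages;
- for every $z'\ne z$, fewer than $(1-4\theta)d$ of its signature messages have cells in $C_{z'}$.

Each contact $v$ is typical with probability $1-o(1)$, over the inbox and the sets $C_z$. To see this, consider the $\mathrm{Poisson}(D)$ slots containing $v$. With probability $1-O(D^2/N)$, their other contacts are all distinct, and so have independent traits. In each slot, the other contacts are all coarse with probability at least $1-\theta/3$.

If $v$ is fine, the cells of those slots are distinct with probability $1-O(D^2/m)$. Each then becomes a message independently with probability $1/e$. The law of large numbers gives all the required counts. The condition on $z'$ follows from (4) and a union bound over $M$ classes.

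Fix sets $C_z$ for which the expected number of atypical contacts is $o(N)$. This choice does not involve $T$. With probability $1-o(1)$, an inbox $G$ then has three properties.

**(a)** There are $(1+o(1))\rho N$ fine contacts, and every coarse class has $(1+o(1))(1-\rho)N/m$ members.

**(b)** All but $o(N)$ contacts are typical.

**(c)** For every $\sigma:[N]\to[m]$ and every $S\subseteq[N]$, the number of messages in each of the following sets is within $o(n)$ of its mean given the traits:

- tuples $x$ with $A_\sigma(x)=1$, where $A_\sigma(x)=A(\sigma(x_1),\sigma(x_2))$;
- tuples that meet $S$;
- tuples that meet $S$ and contain a fine contact;
- all-fine tuples that meet $S$.

Property (a) follows from Chernoff bounds and $m\le2N^{3/7}$. Property (b) follows from Markov's inequality. For (c), each count is conditionally Poisson with mean at most $n$, and there are only $e^{O(N\ln D)}=e^{o(n)}$ sets.

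### 6.2. Proof of Theorem 2

**The oracle succeeds.** Assume (a)–(c), and let $G'$ be any inbox within $\eta n$ edits of $G$. The oracle sees $F=\bar G'$ and proceeds in three steps.

*Step 1: recover the coarse classes.* Choose $\sigma:[N]\to[m]$ to maximize

$$\sum_{x\in F}A_\sigma(x)-\frac{3\tau}4\sum_{x\in\mathcal X}A_\sigma(x).$$

Let $\sigma_0$ give the true coarse classes, extended arbitrarily to the fine contacts. At most a $k\rho+o(1)$ fraction of tuples contain a fine contact. So by (c), the score of every $\sigma$ is within $(k\rho+\eta+o(1))n$ of

$$\tau\sum_{x\in\mathcal X}A_\sigma(x)\Big(\frac{A_{\sigma_0}(x)}2-\frac14\Big).$$

This expression falls short of its value at $\sigma_0$ by $\tau/4$ for each tuple on which $A_\sigma\ne A_{\sigma_0}$. Hence the maximizer disagrees with $A_{\sigma_0}$ on an $O(\rho)$ fraction of the ordered pairs of contacts.

Independently choose two uniform members $v_p,v'_p$ of each coarse class $p$. Apply Lemma 4 to $\phi(p)=\sigma(v_p)$ and $\phi'(p)=\sigma(v'_p)$, and take expectations. By (a), the set $S$ of coarse contacts misclassified by $\sigma$ has size $O(\rho)N$.

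*Step 2: find the fine contacts.* Declare a contact fine if it lies in fewer than $0.4D$ messages of $F$. Call a contact *damaged* if more than $\theta d/2$ edits involve it. At most $2k\eta n/(\theta d)=O(\eta)N$ contacts are damaged. Every typical, undamaged contact is declared correctly.

*Step 3: recover the fine classes.* For each contact $v$ declared fine, use $\sigma$ to compute a cell for each of its messages in $F$. Assign $v$ a class $z$ for which the largest number of these cells lie in $C_z$.

Suppose $v$ is fine, typical and undamaged, and at most $\theta d/2$ of its signature messages meet $S$. Its true class scores at least $(1-2\theta)d$. Every other class scores less than

$$(1-4\theta)d+\theta d+\theta d=(1-2\theta)d.$$

The first added term covers its other messages. The second covers the edits and the signature messages that meet $S$. So $v$ receives its true class.

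By (c), only $O(\rho^2)n$ signature messages meet $S$. Therefore all but $O(\rho^2)N$ fine contacts are declared fine and receive their true class.

The oracle predicts from $T$ when all $k$ contacts of a message are declared fine, and predicts $0$ otherwise. It can err only on three kinds of messages, which we count using (c).

- Inserted messages number at most $\eta n$.
- Messages of $G$ containing a coarse contact declared fine number $O(\eta)n$.
- All-fine messages of $G$ containing a contact handled incorrectly number $O(\rho^{k-1}\rho^2)n$.

The failure of (a)–(c) adds $o(n)$ to the expected error, by Cauchy–Schwarz. Thus $R^*_{\eta n}=O(\rho^{k+1})n$ for every $T$. Fix $\rho$ so small that this is at most $gn$, where $g=\rho^k/10$.

**Every learner fails.** Choose $T$ uniformly, and reveal the traits of all users to the learner. The target has $\rho^kn$ all-fine messages in expectation. The classes of each are uniform in $[M]^k$ and independent of the source inboxes. Those inboxes reveal at most $Un$ entries of $T$ in expectation.

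Since $D\ge(1+\gamma)D^*$, we have $\ln(UN)\le(1-\gamma/2)kd$. Therefore

$$Un/M^k\le De^{-\gamma kd/4}=o(1).$$

An unrevealed entry is a fair bit, independent of the source data and of the unlabeled target inbox. So the learner makes at least $(1/2-o(1))\rho^kn\ge4gn$ mistakes on average over $T$. Some table attains this bound. ∎

### 6.3. Discussion

Theorem 1 becomes false if the oracle faces no edits at all. The reason is that an oracle can use a signal too faint for one user to reveal reliably.

Take $k=2$, $U=1$ and $D=1.2\ln N$, which is below the threshold. Let a trait be $+$ with probability $1/2+1/\sqrt N$, and $-$ otherwise. Set $w=1$ on pairs with opposite traits, and $w=0$ on the rest. Label a message $1$ exactly when its first contact has trait $\xi$, where $\xi\in\{+,-\}$ is unknown.

The inbox is a random bipartite graph with mean degree $(0.6+o(1))\ln N$. With high probability, all but $N^{0.4+o(1)}=o(\sqrt N)$ contacts lie in one component. The oracle calls the larger side of this component $+$. By the central limit theorem, it is wrong with probability $p+o(1)$, where $p$ is the probability that a standard normal variable exceeds $2$. Hence $R_0^*\le(p+o(1))n/2$.

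Now choose $\xi$ uniformly. Give the learner the set of source contacts with trait $\xi$, and the unordered bipartition of the target. It can generate its usual input from these. Every target label is determined by the product of two independent signs: $\xi$, and the orientation of the target's bipartition. The best guess of each is wrong with probability $p+o(1)$. So for some $\xi$, the learner makes at least $(2p(1-p)-o(1))n/2$ expected mistakes. This exceeds $R_0^*$ by a constant times $n$.

## 7. Conclusions and Future Work

In the latent-trait model, user-centric features can be learned from one labeled user when the cap on messages per contact is a constant factor below $(e/k)\ln N$. The learned predictor competes with every predictor that tolerates $N^{1-c}$ edits, whatever the population. A constant factor above the threshold, no learner has this guarantee.

Several questions remain. Our learner searches exhaustively, and we do not know what can be achieved in polynomial time. For targets that differ in a constant fraction of their messages, we proved vanishing excess risk only below half the threshold. The model also fixes the message length, gives all users the same number of contacts, and caps every rate. Real inboxes combine a few very frequent contacts with many rare ones, and finding the threshold for that mixture is a natural next step.
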